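\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Ob}{\overline{\Omega}}
\DeclareMathOperator{\diag}{diag}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{condition}{Condition}[section]
\theoremstyle{definition}
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\begin{document}

\title{\textbf{A Short Proof of Liu's Weight Function Criterion for Wave
Equations with Diagonal Coefficients}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Y.~Liu proved that a wave equation with a positive definite $C^1$ coefficient
matrix $\diag(a^1,\dots,a^n)$ admits a weight function of the kind used in
observability estimates, provided that for some $j$ the derivatives $a^i_{x_j}$,
$i\neq j$, are all positive or all negative on the closure of the bounded domain.
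We prove this theorem by taking a single exponential of $x_j$ as the weight and
completing squares. The same identity gives the exact range of admissible
exponents.
\end{abstract}

\section{Introduction and the Main Results}

Let $\Omega$ be a bounded domain in $\R^n$ whose boundary is of class $C^2$, and
let $T>0$. Suppose that $A=(a^{ik})_{1\le i,k\le n}$ has entries in $C^1(\Ob)$ and
is symmetric and positive definite at each point of $\Ob$. The associated wave
equation is
\begin{equation}\label{wave}
\begin{cases}
\displaystyle y_{tt}-\sum_{i,k=1}^n\big(a^{ik}y_{x_i}\big)_{x_k}=0
   &\text{in }(0,T)\times\Omega,\\
y=0&\text{on }(0,T)\times\partial\Omega,\\
(y,y_t)|_{t=0}=(y_0,y_1)\in H^1_0(\Omega)\times L^2(\Omega).&
\end{cases}
\end{equation}
For $d\in C^2(\Ob)$, $x\in\Ob$ and $\xi\in\R^n$, put
\begin{equation}\label{Q}
Q_d(x,\xi)=\sum_{i,k,l,m=1}^n\Big[2a^{im}\big(a^{lk}d_{x_l}\big)_{x_m}
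-a^{ik}_{x_m}a^{lm}d_{x_l}\Big]\xi_i\xi_k .
\end{equation}
The approach to observability and controllability of \eqref{wave} through Carleman
estimates starts from the following assumption (see \cite{FYZ,FL}).

\begin{condition}\label{con}
There are a function $d\in C^2(\Ob)$ and a constant $\mu_0>0$ for which
\begin{equation}\label{con1}
Q_d(x,\xi)\ge\mu_0\sum_{i,k=1}^n a^{ik}(x)\xi_i\xi_k
\quad\text{for all }(x,\xi)\in\Ob\times\R^n,
\end{equation}
and
\begin{equation}\label{con2}
\nabla d(x)\neq0\quad\text{for all }x\in\Ob .
\end{equation}
\end{condition}

This condition can fail for diagonal $A$ (see Example~\ref{mixed}). Liu
\cite[Theorem~1.1]{Liu} showed that it holds for diagonal $A$ under a sign
assumption on first derivatives. The purpose of this note is to give a short proof
of that theorem, in the following form.

\begin{theorem}\label{main}
Let $A=\diag(a^1,\dots,a^n)$, where each $a^i\in C^1(\Ob)$ is positive on $\Ob$.
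Suppose that, for some $j\in\{1,\dots,n\}$ and some $s\in\{1,-1\}$,
\begin{equation}\label{sign}
s\,a^i_{x_j}<0\quad\text{on }\Ob\quad\text{for every }i\neq j .
\end{equation}
Then Condition~\ref{con} holds with $d=e^{\lambda sx_j}$ for every sufficiently
large $\lambda>0$.
\end{theorem}

The hypotheses are exactly those of \cite{Liu}, whose two cases correspond to $s=1$
and $s=-1$. In particular, the coefficients are only $C^1$, and no sign is imposed
on any derivative of $a^j$. The proof has two by-products.

\begin{corollary}\label{range}
Under the hypotheses of Theorem~\ref{main}, let $\lambda>0$. Then
Condition~\ref{con} holds with $d=e^{\lambda sx_j}$ if and only if
$\lambda>\max_{\Ob}\Lambda$, where
\begin{equation}\label{Lambda}
\Lambda=\frac{1}{2(a^j)^3}\sum_{i\neq j}\frac{(a^ia^j_{x_i})^2}{|a^i_{x_j}|}
-\frac{s\,a^j_{x_j}}{2a^j}.
\end{equation}
\end{corollary}

\begin{corollary}\label{converse}
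Let $A=\diag(a^1,\dots,a^n)$, where each $a^i\in C^1(\Ob)$ is positive on $\Ob$,
and fix $j$. Then Condition~\ref{con} holds with a function $d$ of $x_j$ alone if
and only if \eqref{sign} holds for some $s\in\{1,-1\}$.
\end{corollary}

The weight $e^{\lambda sx_j}$ is, up to a constant factor, the dominant term of the
weight in \cite{Liu}. Exponentiating with a large parameter is the classical
convexification device of H\"ormander \cite[Chapter~VIII]{H}. No result of these
works is used in the proof, and we compare the arguments in Section~\ref{comments}.

\section{Proof of the Main Theorem}

\begin{proof}[Proof of Theorem~\ref{main}]
As $A$ is diagonal, the first term in \eqref{Q} contributes only when $m=i$ and
$l=k$, and the second only when $k=i$ and $m=l$. Hence
\begin{equation}\label{diagQ}
Q_d=2\sum_{i,k}a^i\big(a^kd_{x_k}\big)_{x_i}\xi_i\xi_k
-\sum_{i,l}a^i_{x_l}a^ld_{x_l}\,\xi_i^2 .
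\end{equation}
Let $d=e^{\lambda sx_j}$ with $\lambda>0$. Then $d_{x_j}=\lambda sd\neq0$, which
gives \eqref{con2}. The other first derivatives of $d$ vanish, so only $k=j$ and
$l=j$ remain in \eqref{diagQ}:
\[
\frac{Q_d}{\lambda d}=2\lambda(a^j)^2\xi_j^2+2\xi_j\sum_{i=1}^nq_i\xi_i
+\sum_{i=1}^np_i\xi_i^2,
\qquad q_i=s\,a^ia^j_{x_i},\quad p_i=-s\,a^ja^i_{x_j}.
\]
Here $p_j=-q_j$, while $p_i>0$ for $i\neq j$ by \eqref{sign}. Completing the square
in each $\xi_i$, $i\neq j$, we get
\begin{equation}\label{squares}
\frac{Q_d}{\lambda d}=\sum_{i\neq j}p_i\Big(\xi_i+\frac{q_i}{p_i}\,\xi_j\Big)^2
+\Big(2\lambda(a^j)^2+q_j-\sum_{i\neq j}\frac{q_i^2}{p_i}\Big)\xi_j^2 .
\end{equation}
The functions $(a^j)^2>0$ and $q_j-\sum_{i\neq j}q_i^2/p_i$ are continuous on the
compact set $\Ob$ and independent of $\lambda$. So, for large $\lambda$, the last
bracket is positive on $\Ob$. Fix such a $\lambda$. The right side of
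\eqref{squares} is then nonnegative, and its vanishing forces first $\xi_j=0$ and
then $\xi=0$. Thus the continuous function $Q_d/\sum_ia^i\xi_i^2$ has a positive
minimum $\mu_0$ on the compact set $\Ob\times\{|\xi|=1\}$. By homogeneity in $\xi$,
this is \eqref{con1}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{range}]
The last bracket in \eqref{squares} equals $2(a^j)^2(\lambda-\Lambda)$. We have just
seen that its positivity on $\Ob$ is sufficient. The choice $\xi_j=1$,
$\xi_i=-q_i/p_i$ for $i\neq j$ shows that it is necessary.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{converse}]
Theorem~\ref{main} gives one direction. Conversely, let Condition~\ref{con} hold
with $d$ depending on $x_j$ alone. Since $\Ob$ is connected, \eqref{con2} shows that
$d_{x_j}$ has a constant sign $s$. For $i\neq j$, let $e_i$ be the $i$-th coordinate
vector. By \eqref{con1} and \eqref{diagQ},
$0<Q_d(x,e_i)=-a^i_{x_j}a^jd_{x_j}$, which is \eqref{sign}.
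\end{proof}

\section{Examples and Comments}\label{comments}

Yao \cite{Yao} obtained weight functions for smooth coefficients from conditions on
the sectional curvature of the metric $A^{-1}$. Liu introduced \eqref{sign} as a
complement to those conditions, and the proof in \cite{Liu} is the only earlier
proof of that criterion known to us. It uses the weight
\[
e^{\lambda(c+sx_j)}+\sum_{i\neq j}e^{\lambda sx_i},
\]
with a shift $c$ whose role is to make the first term dominate. The rows of the
matrix of $Q_d$ are rescaled at two different rates, the limit of the resulting
nonsymmetric matrix is computed as $\lambda\to+\infty$, and positivity is deduced
from the leading principal minors. The two signs are treated separately.

The simplification here comes from noticing that the $n-1$ extra exponentials are
not needed. Although the Euclidean Hessian of $e^{\lambda sx_j}$ has rank one, the
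first order part of $Q_d$ supplies the other $n-1$ positive directions. Without
those exponentials there is no shift to choose and there are no growth rates to
compare. The rescaling, the matrix limits and the determinants are all replaced by
the identity \eqref{squares}.

As for the origin of the idea, the passage from a function $\psi$ with a strongly
pseudoconvex level set to the pseudoconvex function $e^{\lambda\psi}$ is standard;
see \cite[Chapter~VIII]{H} and \cite[Proposition~2.18]{LL}. A Riemannian
counterpart for strictly convex foliations is \cite[Lemma~2.4]{PSUZ}. Our proof is
an explicit instance of this principle, with $\psi=sx_j$, and we claim no novelty
for the principle itself. To apply a general lemma of this kind one would still have
to compute $Q_\psi$ in order to check its hypothesis. For diagonal $A$ essentially
that computation already yields a sum of squares, so the lemma can be dispensed
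with.

We now apply Corollary~\ref{range} to Examples~3.1 and~3.3 of \cite{Liu}. The latter
is attributed there to \cite{Yao}.

\begin{example}
Let $n=2$, $\Ob\subset\{x_1>0\}$ and $A=\diag(e^{\mu_1x_1},e^{-\mu_2x_1^2})$ with
$\mu_1,\mu_2>0$. Then \eqref{sign} holds with $j=1$ and $s=1$, and
$\Lambda=-\mu_1/2$. Hence Condition~\ref{con} holds with $d=e^{\lambda x_1}$ for
every $\lambda>0$.
\end{example}

\begin{example}
Let $n=2$ and $A=\diag(e^{x_1+x_2},e^{x_1+x_2})$. Then \eqref{sign} holds with $j=1$
and $s=-1$, and $\Lambda=1$. Hence, for $\lambda>0$, Condition~\ref{con} holds with
$d=e^{-\lambda x_1}$ exactly when $\lambda>1$.
\end{example}

Both here and in \cite{Liu}, the derivatives $a^i_{x_j}$, $i\neq j$, share one sign.
The next example shows that in general the sign cannot be allowed to depend on $i$,
whatever weight is used.

\begin{example}\label{mixed}
Let $\Omega=\{x\in\R^5:|x|<2\}$ and $A=\diag(a^1,\dots,a^5)$, where
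\[
a^1=1,\qquad a^2=a^3=e^{x_1+x_2^2+x_3^2-1},\qquad
a^4=a^5=e^{-x_1+x_4^2+x_5^2-1}.
\]
Then $a^2_{x_1},a^3_{x_1}>0$ and $a^4_{x_1},a^5_{x_1}<0$ on $\Ob$. Consider the
closed curve $x(t)=(0,\cos t,\sin t,\cos t,\sin t)$ in $\Omega$, and put
$\xi(t)=x'(t)$. Along it, all the $a^i$ equal $1$ and
$\xi_2^2+\xi_3^2=\xi_4^2+\xi_5^2=1$. It follows that
$\sum_ia^i_{x_k}\xi_i^2=2x_k$ for each $k$, both sides being zero when $k=1$.
Therefore
\[
x_k'=a^k\xi_k,\qquad \xi_k'=-x_k=-\frac12\sum_ia^i_{x_k}\xi_i^2 .
\]
For any $d\in C^2(\Ob)$, these equations and \eqref{diagQ} give
\[
\big(d(x(t))\big)''=\Big(\sum_ka^kd_{x_k}\xi_k\Big)'
=\frac12\,Q_d\big(x(t),\xi(t)\big).
\]
The left side has integral zero over $[0,2\pi]$, and $\xi(t)\neq0$. So no $d$
satisfies \eqref{con1}.
\end{example}

\begin{remark}
The proof of Theorem~\ref{main} also covers some nondiagonal matrices. Fix $j$ and
suppose that $a^{ij}=0$ for all $i\neq j$. Let $\hat A$, $\hat\xi$ and $\hat\nabla$
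be obtained from $A$, $\xi$ and $\nabla$ by deleting the index $j$. Assume that, for
some $s\in\{1,-1\}$, the matrix $P=-s\,a^{jj}\hat A_{x_j}$ is positive definite on
$\Ob$, and put $q=s\hat A\hat\nabla a^{jj}$. For $d=e^{\lambda sx_j}$ and
$\eta=\hat\xi+\xi_jP^{-1}q$, formula \eqref{Q} gives
\begin{align*}
\frac{Q_d}{\lambda d}
&=2\lambda(a^{jj})^2\xi_j^2+2s\,\xi_j\,A\xi\cdot\nabla a^{jj}
-s\,a^{jj}A_{x_j}\xi\cdot\xi\\
&=P\eta\cdot\eta
+\Big(2\lambda(a^{jj})^2+s\,a^{jj}a^{jj}_{x_j}-P^{-1}q\cdot q\Big)\xi_j^2 .
\end{align*}
Arguing as after \eqref{squares}, we obtain Condition~\ref{con} for large $\lambda$.
\end{remark}

\end{document}
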